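\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\pts}{\mathit{pts}}
\newcommand{\wts}{\mathit{wts}}
\newcommand{\rts}{\mathit{rts}}
\newcommand{\mts}{\mathit{mts}}
\newcommand{\ts}{\mathit{ts}}
\newcommand{\St}{\mathit{St}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Simpler Proof of Correctness for the Core Tardis Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Vijayaraghavan and Devadas showed that the core of the Tardis cache
coherence protocol, with unbounded timestamps and processors that commit in
order, is sequentially consistent and free of deadlock and livelock. We give a
simpler proof. Consistency follows from one inequality, which places every
lease between the store that wrote its data and the next store. Livelock
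freedom follows from a count: in their two-level system, if the $N$ processors
always accept responses, an execution that completes $h$ requests has at most
$9h+8N$ transitions.
\end{abstract}

\section{Introduction}

Tardis~\cite{tardis} keeps caches coherent without invalidating shared copies.
Each copy carries a lease, an interval of logical time in which it may be
read, and a store takes a timestamp beyond all the leases granted so far for
its address. Yu, Vijayaraghavan and Devadas~\cite{yvd} specified the core of
the protocol by ten rules. They proved sequential consistency (SC), deadlock
freedom and livelock freedom, and extended SC to a system with main memory.
Their proof has eighteen lemmas. Its timestamp lemmas were later given a more
compact form in Tardis~2.0~\cite{tardis2}.

We prove the same theorems from three short lemmas. The saving comes from
reasoning about a whole execution at once.

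For consistency, both earlier proofs show that no store performed \emph{so
far} conflicts with the lease of a cacheline. Such a statement has to be
defended against stores at other caches for as long as the line exists. We
instead compare a lease with the \emph{next} store of the execution. The
resulting inequality does not mention the current time or the location of the
line, so copies inherit it. Only the one writable copy has to be examined.

For livelock freedom, the proof in~\cite{yvd} sorts requests into eleven
stages and checks that no rule moves any request backwards. We do not track
requests through stages. Each request misses at most once, and each miss pays
for at most eight transitions. This is the larger simplification, and it also
gives an explicit bound.

Our assumptions are those used in~\cite{yvd}. Timestamps do not overflow, SC
needs processors that commit in order, and the progress theorems concern the
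system without main memory and need processors that accept their responses.
In a few places the rule tables of~\cite{yvd} omit something on which its text
relies. We follow the text and point out each such place.

Section~\ref{sec:tardis} gives the protocol. Section~\ref{sec:sc} treats
consistency, Section~\ref{sec:live} progress, and Section~\ref{sec:mem} main
memory. Section~\ref{sec:related} credits earlier work, and
Section~\ref{sec:end} concludes.

\section{Tardis Coherence Protocol} \label{sec:tardis}

This section restates the model of~\cite{yvd}.

\subsection{System Description}

There are $N$ processors, each with a private L1 cache, and one shared L2
cache that holds every address. A processor puts load and store requests into
its buffer \emph{mRq} and takes responses from its buffer \emph{mRp}. Three
network buffers join each L1 to the L2: \emph{c2pRq} and \emph{c2pRp} lead to
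the L2, and \emph{p2c} leads back. All buffers are FIFOs of capacity at least
one.

\subsection{System Components}

A \emph{payload} is a triple $(\mathit{data},\wts,\rts)$, where the write and
read timestamps $\wts$ and $\rts$ are natural numbers. For each address, each
cache has a line consisting of a state, a \emph{busy} flag and a payload. The
L1 states are $I<S<M$. An L2 line is in $S$ or $M$ and also records an
\emph{owner}. A processor request carries an address, a timestamp $\pts$ and,
if it is a store, a value. Every network message carries an address and is of
one of the following kinds.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Message & Buffer & Purpose & Contents \\ \hline
\emph{GetS}, \emph{GetM} & \emph{c2pRq} & ask for a line in $S$ or $M$ & $\pts$ \\
\emph{ToS}, \emph{ToM} & \emph{p2c} & answer a \emph{Get} & payload \\
\emph{WBRq} & \emph{p2c} & ask for a write back & -- \\
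\emph{WBRp} & \emph{c2pRp} & write back & payload \\ \hline
\end{tabular}
\end{center}

Initially the network is empty, no line is busy, the L1 lines are in $I$, and
the L2 lines are in $S$ with $\wts=\rts=0$. The initial value of each address
counts as a store with timestamp $0$, performed before the execution starts.

\subsection{Protocol Specification}

An L1 line \emph{covers} a request to its address if the line is in $M$, or if
it is in $S$ and the request is a load with $\pts\le\rts$.
Table~\ref{tab:rules} lists the rules. There, ``the line'' is the local line
for the address concerned, and a message that carries a payload copies it from
that line. A rule fires atomically, and only if the buffers it appends to have
room.

A \emph{transition} is one firing of a rule. An \emph{execution} is a finite
or infinite sequence of transitions from the initial state, between which
processors may add requests and remove responses. \emph{LoadHit} and
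\emph{StoreHit} are the \emph{hit rules}. A request is \emph{pending} while it
is in \emph{mRq}, and it is performed, or \emph{completes}, when a hit rule
dequeues it.

\begin{table}[t]
\caption{The six L1 rules and the four L2 rules.} \label{tab:rules}
\begin{center} \small
\begin{tabular}{|l|p{2.1in}|p{2.8in}|}
\hline
Rule & Condition & Action \\ \hline\hline
LoadHit
& The head of \emph{mRq} is a load. The line covers it and is not busy.
& Dequeue. If in $M$, set $\rts:=\max(\rts,\pts)$. Respond with the data and
the timestamp $\max(\pts,\wts)$. \\ \hline
StoreHit
& The head of \emph{mRq} is a store of $v$. The line covers it and is not busy.
& Dequeue. Let $t=\max(\pts,\rts+1)$. Set the payload to $(v,t,t)$. Respond
with the timestamp $t$. \\ \hline
L1Miss
& The line does not cover the head of \emph{mRq} and is not busy.
& Send \emph{GetS} for a load or \emph{GetM} for a store, with the request's
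$\pts$. Set \emph{busy}. \\ \hline
L2Resp
& The head of \emph{p2c} is \emph{ToS} or \emph{ToM}.
& Dequeue. Copy its payload, go to $S$ or $M$ respectively, and clear
\emph{busy}. \\ \hline
Downgrade
& The line is above $I$ and not busy. No hit rule can fire.
& If in $M$, send \emph{WBRp}. Go to any lower state. \\ \hline
WriteBackReq
& The head of \emph{p2c} is \emph{WBRq}. No hit rule can fire.
& Dequeue. If in $M$, send \emph{WBRp} and go to $S$. \\ \hline\hline
ShReq\_S
& The head of a \emph{c2pRq} is \emph{GetS}. The line is in $S$.
& Dequeue. Set $\rts$ to any value $\ge\max(\rts,\pts)$. Then send \emph{ToS}
to the requester. \\ \hline
ExReq\_S
& The head of a \emph{c2pRq} is \emph{GetM}. The line is in $S$.
& Dequeue. Go to $M$, make the requester the owner, and send it \emph{ToM}.
\\ \hline
Req\_M
& The head of a \emph{c2pRq} is a \emph{Get}. The line is in $M$ and not busy.
& Send \emph{WBRq} to the owner. Set \emph{busy}. \\ \hline
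WriteBackResp
& The head of a \emph{c2pRp} is \emph{WBRp}.
& Dequeue. Copy its payload, go to $S$, and clear \emph{busy}. \\ \hline
\end{tabular}
\end{center}
\end{table}

Two details follow the text of~\cite{yvd} rather than its table. First,
\emph{StoreHit} writes its value. Second, a load hits a line in $M$ even if
$\pts>\rts$; otherwise that load could neither hit nor miss. The condition
``no hit rule can fire'' may refer to the line or to its whole L1. Our proofs
hold under both readings.

\section{Proof of Correctness} \label{sec:sc}

We first reduce SC to a statement about a single address, and then prove that
statement with two lemmas.

\subsection{Sequential Consistency}

Write $<_p$ for program order, $<_{pt}$ for the physical order in which
operations are performed, and $\ts(X)$ for the timestamp of an operation $X$.

\begin{definition}[Sequential Consistency~\cite{lamport,yvd}]
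An execution is sequentially consistent if there is a total order $<_m$ on its
loads and stores that extends $<_p$ and in which every load returns the value
of the last preceding store to its address.
\end{definition}

Fix an execution and an address. Let $\St_0,\St_1,\dots$ be the stores to this
address in physical order, starting with the initial one. Put
$t_k=\ts(\St_k)$, and put $t_{k+1}=\infty$ if $\St_k$ is the last store.

\begin{theorem}[Timestamp Order] \label{thm:order}
The sequence $t_0,t_1,\dots$ is strictly increasing. Every load $L$ of the
address returns the value of a store $\St_k$ such that $\St_k<_{pt}L$ and
$t_k\le\ts(L)<t_{k+1}$.
\end{theorem}

This gives the three invariants of~\cite[Theorem~1]{yvd}. A load reads the
store with the greatest timestamp not exceeding its own. Stores to one address
have distinct timestamps. A store to the address with the same timestamp as
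$L$ must be $\St_k$, so it physically precedes $L$.

\begin{definition}[In-order Commit~\cite{yvd}] \label{def:commit}
A processor commits in order if $X<_pY$ implies $\ts(X)\le\ts(Y)$ and
$X<_{pt}Y$.
\end{definition}

\begin{theorem}[Sequential Consistency] \label{thm:sc}
If all processors commit in order, every execution is sequentially consistent.
\end{theorem}

\begin{proof}
Let $<_m$ order operations by timestamp and break ties by $<_{pt}$. It extends
$<_p$ by Definition~\ref{def:commit}. By Theorem~\ref{thm:order}, a load $L$
returns the value of a store $\St_k$ such that
$\St_0<_m\dots<_m\St_k<_mL$, and $L<_m\St_j$ for all $j>k$.
\end{proof}

\subsection{Basic Lemma}

\begin{definition}[Blocks]
For the fixed address, the \emph{clean blocks} are the L2 line if it is in
$S$, the L1 lines in $M$, and the ToM and WBRp messages. The \emph{shared
blocks} are the L1 lines in $S$ and the ToS messages.
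\end{definition}

\begin{lemma} \label{lem:clean}
There is at most one clean block at any time, and each new clean block takes
over the payload of the one it replaces.
\end{lemma}

\begin{proof}
Initially the L2 line is the only clean block. The only ways to create one are
\[
\text{L2 in }S
\xrightarrow{\text{ExReq\_S}} \textit{ToM}
\xrightarrow{\text{L2Resp}} \text{L1 in }M
\xrightarrow[\text{WriteBackReq}]{\text{Downgrade or}} \textit{WBRp}
\xrightarrow{\text{WriteBackResp}} \text{L2 in }S .
\]
Each arrow uses up the clean block on its left and passes its payload on
unchanged.
\end{proof}

We may therefore treat \emph{the} clean block as one object that moves around
this cycle. We need not show that it is never erased, since no store could
follow an erasure.

\subsection{Timestamp Lemma}

No rule inspects data, so we may label the value written by $\St_k$ with $k$.
A block whose data has this label is of \emph{version} $k$.

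\begin{lemma} \label{lem:lease}
Every block of version $k$ that occurs in the execution satisfies
\begin{equation} \label{eq:lease}
t_k\;\le\;\wts\;\le\;\rts\;<\;t_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Every store acts on the clean block, so the clean block has version $k$ from
$\St_k$ until $\St_{k+1}$. It begins this period with $\wts=\rts=t_k$. During
the period its payload changes only by increases of $\rts$, in \emph{LoadHit}
and \emph{ShReq\_S}. Then $\St_{k+1}$, if it exists, takes a timestamp greater
than the final $\rts$. So the clean block always satisfies~\eqref{eq:lease}.

A shared block gets its payload from the clean block (in \emph{ShReq\_S}, or
when an L1 line goes from $M$ to $S$) or from another shared block (in
\emph{L2Resp}), and keeps it unaltered. Its payload is thus one that the clean
block once had. Since~\eqref{eq:lease} depends only on the payload, it holds
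for shared blocks too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Applying~\eqref{eq:lease} to the block written by $\St_k$ gives $t_k<t_{k+1}$.
A load $L$ reads a block of some version $k$, so $\St_k$ has already been
performed. Just after the load this block has $\pts\le\rts$, by the condition
of \emph{LoadHit} in state $S$ and by its action in state $M$. Hence
$\ts(L)=\max(\pts,\wts)$ lies in $[\wts,\rts]$, which is contained in
$[t_k,t_{k+1})$ by~\eqref{eq:lease}.
\end{proof}

\section{Deadlock and Livelock Freedom} \label{sec:live}

In this section processors always accept responses, meaning that no \emph{mRp}
is ever full. The proofs in~\cite{yvd} use this tacitly, and we weaken it at
the end of the section. Nothing from Section~\ref{sec:sc} is needed.

\subsection{Deadlock Freedom}

\begin{theorem}[Deadlock Freedom] \label{thm:dead}
In every reachable state with a pending request, some rule other than
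Downgrade can fire.
\end{theorem}

We use one lemma. The \emph{miss messages} of an L1 line are the \emph{GetS},
\emph{GetM}, \emph{ToS} and \emph{ToM} messages for its address in the buffers
of its L1.

\begin{lemma} \label{lem:busy}
A busy L1 line has exactly one miss message, and any other L1 line has none.
An L1 line leaves $M$ only by sending a WBRp.
\end{lemma}

\begin{proof}
\emph{L1Miss} makes a non-busy line busy and sends a \emph{Get}.
\emph{ShReq\_S} and \emph{ExReq\_S} exchange a \emph{Get} for its answer.
\emph{L2Resp} consumes the answer and clears the flag. No other rule changes
these messages or flags, which proves the first claim.

A line that misses is below $M$, and only \emph{L2Resp} raises its state. So a
line in $M$ is not busy, and \emph{L2Resp} cannot overwrite it. The other two
rules that can take it out of $M$ both send a \emph{WBRp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dead}]
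Suppose that no rule other than \emph{Downgrade} can fire.
\begin{enumerate}
\item Every \emph{c2pRp} is empty, since its head would enable
\emph{WriteBackResp}.
\item Every \emph{p2c} is empty. Its head would enable \emph{L2Resp} or
\emph{WriteBackReq}, because no hit rule can fire and \emph{c2pRp} has room.
\item No L2 line is busy. Suppose that one is, and consider the time since its
last \emph{WriteBackResp}, or since the start if there was none. The line
began this time in $S$ and not busy, so it has fired \emph{ExReq\_S} and then
\emph{Req\_M}. These sent a \emph{ToM} and then a \emph{WBRq} to the same L1.
By step~2 both have been received, in this order. The L1 line was in $M$ just
after the first and below $M$ just after the second, so it sent a \emph{WBRp}
(Lemma~\ref{lem:busy}). No \emph{WriteBackResp} has consumed this message,
which contradicts step~1.
\item Every \emph{c2pRq} is empty. By steps 2 and 3, its head would enable
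\emph{ShReq\_S}, \emph{ExReq\_S} or \emph{Req\_M}.
\end{enumerate}
The network is empty, so no L1 line is busy (Lemma~\ref{lem:busy}). A request
at the head of an \emph{mRq} would then enable a hit rule or \emph{L1Miss}.
Hence no request is pending.
\end{proof}

\subsection{Livelock Freedom}

\begin{theorem}[Livelock Freedom] \label{thm:live}
An execution in which $h$ requests complete has at most $9h+8N$ transitions.
Consequently, whenever a request is pending, some request completes within
finitely many transitions, whichever enabled rules are chosen.
\end{theorem}

\begin{proof}
We first show that a request misses at most once. After a miss it stays at the
head of \emph{mRq} while its line is busy. By Lemma~\ref{lem:busy}, this lasts
until the answer to its own \emph{Get} arrives. The answer is a \emph{ToM} for
a store and a \emph{ToS} with $\rts\ge\pts$ for a load, so a hit rule is now
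enabled. This blocks \emph{Downgrade} and \emph{WriteBackReq} on the line, and
no further answer is on its way. The line therefore covers the request until
the hit.

A request that has missed has either completed or is at the head of one of the
$N$ request buffers. So the number $m$ of \emph{L1Miss} transitions is at most
$h+N$. The remaining rules are counted as follows.
\begin{center}
\begin{tabular}{|l|c|p{3.6in}|}
\hline
Rule & Firings & Reason \\ \hline
ShReq\_S, ExReq\_S & $\le m$ in all & Each consumes a \emph{Get}. \\
L2Resp & $\le m$ & Each consumes the answer to a \emph{Get}. \\
Req\_M & $\le m$ & An L2 line becomes ``in $M$ and not busy'' only by
\emph{ExReq\_S}, and \emph{Req\_M} ends this condition. \\
WriteBackReq & $\le m$ & Each consumes a message sent by \emph{Req\_M}. \\
Downgrade & $\le 2m$ & L1 lines start in $I$ and rise only by \emph{L2Resp},
by at most two states. \\
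WriteBackResp & $\le m$ & Each consumes a message sent by an L1 line on
leaving $M$, a state that it enters only by \emph{L2Resp}. \\ \hline
\end{tabular}
\end{center}
Adding the $h$ hits and the $m$ misses gives at most $h+8m\le 9h+8N$
transitions.

If a request is pending, Theorem~\ref{thm:dead} lets the execution continue
until the next completion. The bound shows that it cannot continue forever
without one.
\end{proof}

For the second sentence of the theorem, it is enough that each response is
eventually removed from \emph{mRp}. The bound $h+8m$ does not depend on room in
\emph{mRp}, and Theorem~\ref{thm:dead} holds in any reachable state where no
\emph{mRp} is full. If only finitely many requests complete, then from some
time on no \emph{mRp} is full, and after that time each processor misses at
most once. So the execution is finite, and it cannot be stuck with a request
pending.

As in~\cite{yvd}, livelock freedom means that \emph{some} request completes.
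It does not promise that every processor is served.

\section{Main Memory} \label{sec:mem}

The extension in~\cite{yvd} adds an L2 state $I$, a single timestamp $\mts$,
and a main memory that stores only data and serves reads and writes in FIFO
order. Initially all L2 lines are in $I$, the initial values are in memory,
and $\mts=0$. Table~\ref{tab:mem} gives the new L2 rules.

\begin{table}[ht]
\caption{Additional L2 rules for main memory.} \label{tab:mem}
\begin{center} \small
\begin{tabular}{|l|p{2.1in}|p{2.8in}|}
\hline
Rule & Condition & Action \\ \hline\hline
L2Miss
& The head of a \emph{c2pRq} is a \emph{Get}. The line is in $I$ and not busy.
& Send a read to memory. Set \emph{busy}. \\ \hline
MemResp
& The answer to a read has arrived.
& Consume it and copy its data. Set $\wts$ and $\rts$ to $\mts$, go to $S$,
and clear \emph{busy}. \\ \hline
L2Downgrade
& The line is in $M$ and not busy.
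& Send \emph{WBRq} to the owner. Set \emph{busy}. \\ \hline
L2Evict
& The line is in $S$.
& Send a write of its data to memory. Go to $I$. Set
$\mts:=\max(\mts,\rts)$. \\ \hline
\end{tabular}
\end{center}
\end{table}

We have made explicit that \emph{L2Miss} needs a non-busy line and that
\emph{MemResp} consumes its message. The proof in~\cite{yvd} relies on both
when it treats \emph{MemResp} as a step from $I$ to $S$. Without them, a
duplicate answer could overwrite a newer value.

\begin{theorem}
Theorems~\ref{thm:order} and~\ref{thm:sc} remain true when the rules of
Table~\ref{tab:mem} are added.
\end{theorem}

\begin{proof}
Count an L2 line in $I$ as a clean block too. Its payload is defined to be
$(d,\mts,\mts)$, where $d$ is the data it last evicted, or the initial value
if it has evicted none.

We extend Lemma~\ref{lem:clean} by induction on the execution. While the line
is in $I$ it is the only clean block, so no \emph{WBRp} exists, and only
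\emph{MemResp} can change its state or clear its flag. Each stay in $I$
therefore issues at most one read and ends only when that read is answered.
The read follows the last eviction, so it returns $d$. Thus \emph{MemResp}
fires only in $I$ and leaves the payload unchanged. The line is clean both
before and after \emph{L2Evict}, and the other two new rules affect no block.

There is just one new way for the payload of the clean block to change. An
eviction, of this address or another, may raise both timestamps to a common
value that is at least the old $\rts$. Between $\St_k$ and $\St_{k+1}$ it
remains true that $t_k\le\wts\le\rts$ and that $\rts$ never decreases. So the
proofs of Lemma~\ref{lem:lease} and of the two theorems apply as before.
\end{proof}

We make no progress claim for this extension. It is remarked in~\cite{yvd},
without proof, that progress carries over. That would need a further
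restriction, because \emph{L2Miss}, \emph{MemResp} and \emph{L2Evict} can
repeat forever while a request waits.

\section{Related Work} \label{sec:related}

Tardis is due to Yu and Devadas~\cite{tardis}. The model, the order $<_m$ and
the theorems proved here, apart from the numerical bound, are due to Yu,
Vijayaraghavan and Devadas~\cite{yvd}. Our Lemma~\ref{lem:clean} and the first
claim of Lemma~\ref{lem:busy} reprove their Lemmas~1 and~9. Our deadlock proof
examines the buffers in the same order as theirs. Its third step keeps their
use of FIFO order but needs none of their three invariants about busy L2 lines
and owners. They also observed that an answer turns a miss into a hit.

The closest consistency argument is that of Yu, Liu, Zou and
Devadas~\cite[Section~4]{tardis2}, which is aimed at total store order. They
note that the master line (the clean block, when it is in a cache) is unique,
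that its timestamps never decrease, and that shared lines are snapshots of it.
We use these three observations as well. They go on to prove separate lemmas,
for masters and for snapshots, about the stores that can have happened by a
given physical time. Inequality~\eqref{eq:lease} makes those lemmas
unnecessary, along with the comparison of timestamps between different blocks
in~\cite[Lemmas~2 and~3]{yvd}.

The general techniques are old. Placing a read between its version and the
next is the principle of multiversion timestamp ordering~\cite{reed,bg}.
Plakal et al.~\cite{plakal} verified a directory protocol by dividing logical
time into epochs. The use of the future timestamp $t_{k+1}$ corresponds to a
prophecy variable~\cite{al}, the clean block behaves like a token in token
coherence~\cite{token}, and charging transitions to misses is ordinary
amortized analysis~\cite{tarjan}. Camaioni et al.~\cite{camaioni} recently
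simplified coherence proofs in another way, by decomposing the MSI protocol
into subprotocols with local invariants.

\section{Conclusion} \label{sec:end}

Core Tardis is sequentially consistent because each lease ends before the
timestamp of the next store, a fact that copying preserves. Its two-level form
makes progress because it cannot get stuck with a request pending, each
request misses at most once, and the total work is linear in the number of
misses. Bounds of this kind for deeper hierarchies, with suitable restrictions
on eviction, are left for future work.

\end{document}
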